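# Optimal Pooling: The Bayes Regret of Thompson Sampling with User and Time Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health (mHealth) algorithms pool scarce data through models with a population effect, user effects and time effects. We ask how much regret is unavoidable in a given trial, and whether any algorithm can do much better than Thompson sampling. We answer both questions for Gaussian random intercept models with known variance components. For every recruitment schedule and availability pattern, the optimal Bayes regret equals an explicit quantity, the *tie-breaker complexity*, up to logarithmic factors. Exact Thompson sampling attains it. The formula gives sharp rates under non-stationarity. With $N$ heterogeneous users and $n$ decisions each, a waning treatment effect costs $\tilde\Theta(Nn^{1/3})$, and a randomly drifting one costs $\tilde\Theta(Nn^{1/4}+\sqrt{Nn})$. The formula also determines the gains from pooling and from staggered recruitment. Finally, we show that one continuous covariate, or a calendar effect added as a third factor, can make Thompson sampling polynomially suboptimal.

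## 1 Introduction

An mHealth application decides several times a day whether to send each user a treatment. Users respond differently, each supplies little data, and their responses change during the study. Tomkins, Liao, Klasnja and Murphy [1] proposed IntelligentPooling for this problem. It runs Thompson sampling in a Gaussian model whose weights have the form $w_{pop}+u_i+v_k$, where $i$ is the user and $k$ is the time since that user enrolled.

Their regret bound is $\tilde O(dN\sqrt T)$ for $d$ features, $N$ users and $T$ decisions in total. It concerns a modified algorithm without time effects, and it does not show a benefit from pooling. A trial designer would like to know more. Given the variance components and the recruitment schedule, how well can any algorithm do? Does Thompson sampling come close? We answer these questions trial by trial.

### 1.1 Challenges

The first challenge is that the optimal policy solves a high-dimensional dynamic program. It may give a poor treatment to one user in order to learn about others. A lower bound must cover all such strategies.

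The second challenge is that good decisions produce information at no cost. How much they produce depends on the unknown effects and on the order of the decisions. Neither the dimension of the model nor its information gain captures this.

The third challenge is that a mistake also forfeits the free observation of the best action. This can cause later mistakes on other users, so an upper bound must show that errors do not cascade.

### 1.2 Contributions

- *A formula for the optimal regret.* We determine the optimal Bayes regret of every user-by-time design up to logarithmic factors (Theorem 1).
- *Near-optimality of Thompson sampling.* On each such design its regret is within $O(\log^{9/2}T)$ of that of the best policy, even one that knows the future schedule. Arbitrary further Gaussian terms cost an explicit additive amount (Theorem 2).
- *Sharp rates under non-stationarity*, including the value of pooling and of staggered recruitment (Theorem 3).
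- *Limits of the result.* Near-optimality can fail with one covariate or with three crossed factors (Theorem 4).

Section 2 reviews related work. Section 3 presents the model and the main theorems, and Section 4 treats non-stationary environments. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Related Work

### 2.1 Connections to pooled bandit algorithms

RoME [2] has user and time effects and tolerates a misspecified baseline. Its guarantee is a frequentist upper bound against a clipped policy, for one recruitment scheme and under an assumed growth rate of information. Hong et al. [3] prove a Bayes regret bound of order $\tilde O(N\sqrt n)$ for hierarchical Thompson sampling and note the absence of a matching lower bound. Graph Laplacian priors on users appear in [4, 5].

### 2.2 Connections to Bayes-optimality

For Gaussian models, the standard bound for Thompson sampling is $\tilde O(\sqrt{T\gamma})$, where $\gamma$ is the information gain [6, 7]. We use the posterior matching argument of [6] and a relative form of the log-determinant argument of [7].

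For a fixed set of actions, logarithmic Bayes regret is studied in [8, 9], and nearly matching bounds for the linear-Gaussian bandit are given in [10]. Sellke and Valiant [12], following Guha and Munagala [11], show that with independent arms Thompson sampling makes at most twice as many mistakes as any policy. Our comparison concerns regret, with correlated rewards and a best action that changes between decisions. We know of no earlier characterization of this kind for crossed effects.

Thompson sampling is known to overlook costly but informative actions [13, 14]. Theorem 4 uses that mechanism, and Lemma 4 shows that two crossed factors exclude it. The rarity of near ties plays the role of a margin condition [15].

### 2.3 Connections to non-stationary bandits

Bandits with Brownian or autoregressive rewards are studied in [16, 17]. Liu et al. [18] show that Thompson sampling can lose much of the attainable reward under fast drift. This is consistent with our results, which compare regrets measured against the best action at each decision.

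### 2.4 Connections to experimental design

A tie-breaker design assigns treatment by a cutoff and experiments only near it [19]. The correspondence between two-way layouts and electrical networks is classical [20]. We use the Dirichlet, Thomson and maximum principles for finite networks [21, Chapter 2]. Our calendar example rests on the age–period–cohort confounding [22].

## 3 Pooling over Users and Time

### 3.1 Problem formulation

List the decisions of all users in calendar order as $t=1,\dots,T$. There are $K\ge2$ actions. Action $a$ at time $t$ has mean reward
$$f_t(a)=\mu_t(a)+x_{t,a}^\top\theta,\qquad \theta\sim\mathbf N(0,\Lambda^{-1}).$$
The policy chooses $A_t$ and observes $f_t(A_t)$ plus independent $\mathbf N(0,1)$ noise. The *design* $(\mu,x,\Lambda)$ is deterministic and known. It encodes enrollment, availability, known trends and the variance components.

The gap of action $a$ is $\Delta_{t,a}=\Delta_{t,a}(\theta)=\max_b f_t(b)-f_t(a)$. The Bayes regret is
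$$\mathcal R=E\sum_t\Delta_{t,A_t}.$$
Let $\mathcal R^*$ be its infimum over all policies. Let $\mathcal R^{TS}$ be its value for Thompson sampling, which draws a parameter from the current posterior and plays the action that is best for the draw.

Write $L=\log(eT)$, $x^{\otimes2}=xx^\top$ and $\operatorname{var}_V(x)=x^\top V^{-1}x$.

**Assumption 1.** There are $\kappa\ge1$ and $\sigma\in[1/T,1]$ such that:

1. $\operatorname{Var}f_t(a)\le\kappa^2$ and $E(f_t(a)-f_t(b))^2\le\kappa^2\sigma^2$ for all $t,a,b$.
2. For each action $a$ there is a vector $h_a$ with $h_a^\top\Lambda h_a\le\sigma^{-2}$ and $(x_{t,a}-x_{t,b})^\top h_a=1$ for all $t$ and all $b\ne a$.

Thus $\sigma$ is the size of treatment effects relative to the noise, and the population effect of each action is uncertain on that scale. The variances of user and time effects may be arbitrarily small. Constants $c,C>0$ depend only on $K$ and $\kappa$.

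### 3.2 Model specification

Regard the coordinates of $\theta$ as nodes with basis vectors $e_j$. Add a ground node $0$ with $e_0=0$. An *edge vector* is a difference $e_j-e_{j'}$.

**Definition 1.** A design is a *network* if every $x_{t,a}$ is an edge vector and $\Lambda$ is a nonnegative combination of matrices $e^{\otimes 2}$ with $e$ an edge vector.

Suppose decision $t$ belongs to user $i$ in period $k$. The assignment of decisions to users and periods is arbitrary. The following two random intercept models are networks.

*Separate effects for each action.* Here
$$f_t(a)=\mu_t(a)+w^a+u_i^a+v_k^a. \tag{1}$$
The nodes are $w^a$, $w^a+u^a_i$ and $-v^a_k$. User effects may be independent or linked by a Laplacian similarity prior.

*A baseline and a treatment effect.* For $a\in\{0,1\}$ and independent user effects,
$$f_t(a)=\mu_t(a)+w^0+u_i^0+a\,(w+u_i+v_k).$$
The nodes are $w^0$, $w^0+u_i^0$, $w^0+u_i^0+u_i$, $-w$ and $-w-v_k$.

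In both models the time effects may be independent, a random walk, or a stationary AR(1) process with nonnegative correlation. The period may be time in the study or calendar time.

To cover other models, write $\theta=(\theta^g,\theta^z)$, $x_{t,a}=(x^g_{t,a},z_{t,a})$ and $\Lambda=\Lambda^g\oplus\Lambda^z$. The first block is a network and the second is arbitrary. The second block can hold covariates, random slopes or a squared-exponential time kernel. Put
$$Z=\sum_{t,a}z_{t,a}^{\otimes2},\qquad \gamma_0=\log\frac{\det(\Lambda^z+Z)}{\det\Lambda^z},\qquad \Xi=\Big(\frac{\gamma_0^2T}{\sigma}\Big)^{1/3}.$$
For a network, $\gamma_0=\Xi=0$.

### 3.3 The tie-breaker complexity

Let $b_{t,a}$ be the best action other than $a$ at time $t$. Set
$$g_{t,a}=f_t(b_{t,a})-f_t(a),\qquad d_{t,a}=x_{t,a}-x_{t,b_{t,a}},\qquad \theta^{t,a}=\theta+g_{t,a}h_a .$$
Under $\theta^{t,a}$, the population effect of $a$ has been moved so that $a$ ties for best at time $t$. For a parameter $\vartheta$ and a width $\delta$, let
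$$Q_t(\vartheta,\delta)=\Lambda+\sum_{s<t}\ \sum_{b:\ \Delta_{s,b}(\vartheta)\le\delta}x_{s,b}^{\otimes2}.$$
This is the precision matrix of a design that records every earlier action whose gap is at most $\delta$. Define
$$\delta_{t,a}=\min\{\delta>0:\ \operatorname{var}_{Q_t(\theta^{t,a},\delta)}(d_{t,a})\le\delta^2\}.$$
The minimum exists because $Q_t$ is nondecreasing and right-continuous in $\delta$.

Let $\sigma_a^{-2}=h_a^\top\Lambda h_a$ and $\xi_a=\sigma_a^2h_a^\top\Lambda\theta$. Then $\xi_a\sim\mathbf N(0,\sigma_a^2)$ is independent of $\theta^{\perp a}=\theta-\xi_ah_a$, and $\sigma\le\sigma_a\le\kappa\sigma$. The quantities $b_{t,a}$, $g_{t,a}+\xi_a$, $\theta^{t,a}$ and $\delta_{t,a}$ depend only on $\theta^{\perp a}$. Let $p_{t,a}$ be the conditional density of $g_{t,a}$ at zero given $\theta^{\perp a}$.

**Definition 2.** The *tie-breaker complexity* of a design is
$$\Gamma=\sum_{t,a}E\big[p_{t,a}\,\delta_{t,a}^2\big].$$

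This quantity involves no policy and no reward noise. It can be estimated before a trial by sampling from the prior.

### 3.4 Intuition for the tie-breaker complexity

Take two actions and let $\tau_t=f_t(1)-f_t(0)$. The design behind $\delta_t:=\delta_{t,0}=\delta_{t,1}$ records action 1 at earlier times with $\tau_s\ge\tau_t-\delta$. It records action 0 at earlier times with $\tau_s\le\tau_t+\delta$. This is a tie-breaker design with cutoff $\tau_t$, and $\delta_t$ is the width at which its standard error meets its width.

Decision $t$ is hard when $|\tau_t|\lesssim\delta_t$. This has probability about $p_{t,1}\delta_t$ and then costs about $\delta_t$.

If the effect is a single unknown constant, then $\delta_t^2\asymp1/t$ and $\Gamma\asymp\log T$. If it falls linearly, action 0 is recorded only at the last $T\delta$ decisions. Then $\delta_t\asymp T^{-1/3}$ for most $t$, and $\Gamma\asymp T^{1/3}$. These two designs have the same dimension and the same information gain.

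### 3.5 Regret

**Theorem 1.** For every network design satisfying Assumption 1,
$$c\,L^{-3/2}\,\Gamma\ \le\ \mathcal R^*\ \le\ \mathcal R^{TS}\ \le\ C\,L^{3}\,\Gamma .$$
In particular, $\mathcal R^{TS}\le CL^{9/2}\,\mathcal R^*$.

Theorem 1 is the case $\Xi=0$ of the following result.

**Theorem 2.** For every design satisfying Assumption 1,
$$\Gamma\le C\big(L^{3/2}\mathcal R^*+L^{1/2}\Xi\big),\qquad \mathcal R^{TS}\le C\big(L^3\Gamma+L\,\Xi\big).$$
In particular, $\mathcal R^{TS}\le CL^{9/2}(\mathcal R^*+\Xi)$.

**Remark.** The constants do not depend on the numbers of users and periods, on the schedule, or on lower bounds for the random effect variances. The posterior is not inflated and no exploration is forced. The optimal policy may use the whole future design, which Thompson sampling does not need.

## 4 Non-stationary environments

### 4.1 Waning and drifting effects

Consider model (1) with two actions, $w^a\sim\mathbf N(0,1)$ and $u_i^a\sim\mathbf N(0,\sigma_u^2)$, all independent, where $\sigma_u\le1$. Each of $N$ users has $n$ decisions. Decision $k$ of user $i$ occurs at calendar time $(i-1)\ell+k$, with ties ordered by $i$. Thus $\ell\ge0$ is the interval between enrollments, and we read $1/0$ as $\infty$. The notation $\tilde\Theta$ hides powers of $L$.

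**Theorem 3.**

(a) *Waning effect.* Let $\mu_t(a)=-ak/n$, $v\equiv0$ and $N\le n^2$. Then $\mathcal R^*$ and $\mathcal R^{TS}$ are both
$$\tilde\Theta\Big(N\min\{n\sigma_u^2,\ n^{1/3}\}+\min\{(Nn)^{1/3},\ n^{1/3}+n^{1/2}\ell^{-1/4}\}\Big).$$

(b) *Drifting effect.* Let $\mu\equiv0$ and $\sigma_u=1$. Let $v^0,v^1$ be independent Gaussian random walks started at $v^a_0=0$ with step variance $1/n$. Then, for every $\ell$, $\mathcal R^*$ and $\mathcal R^{TS}$ are both
$$\tilde\Theta\big(Nn^{1/4}+\sqrt{Nn}\big).$$

For $\sigma_u=1$, the bound $\sqrt{T\gamma}$ gives $N\sqrt n$ in (a) and $N\sqrt n+(Nn)^{3/4}$ in (b). Theorem 3 improves these rates polynomially and shows that no algorithm can improve them further.

Part (a) also quantifies two design choices. Learning separately for each user costs $\tilde\Theta(Nn^{1/3})$, by the case $N=1$. Pooling therefore gives a polynomial gain only when $\sigma_u$ is polynomially smaller than $n^{-1/3}$. For homogeneous users, staggering lowers the regret from $(Nn)^{1/3}$ to $n^{1/3}$, and an interval $\ell=n^{2/3}$ already gives the full gain.

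Part (b) shows that a shared drift costs each user $n^{1/4}$, however many other users are available to track it. Each user's own effects must still be learned near the times when their best action changes.

### 4.2 Covariates and calendar effects

Tomkins et al. list calendar influences such as weather among the features missing from their model. Adding them can change the answer.

**Theorem 4.** For arbitrarily large $T$ there are two-action designs satisfying Assumption 1 with $\sigma=1$ and $\kappa=2$ of the following kinds.

(a) The treatment effect has a population intercept and one covariate, and
$$\mathcal R^{TS}\ge cT^{1/3}/L^2,\qquad \mathcal R^*\le CL^2T^{1/6}.$$

(b) The treatment effect has a population intercept and independent random intercepts for user, time in the study and calendar period, and
$$\mathcal R^{TS}\ge cT^{6/22}/L^2,\qquad \mathcal R^*\le CL^2T^{5/22}.$$

In (a) we have $\Xi=\tilde\Theta(T^{1/3})$, so the additive term in Theorem 2 has the right order in $T$. Part (b) shows that Theorem 1 does not extend from two crossed factors to three.

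## 5 Limitations

Our results concern Bayes regret under a correctly specified prior. As in the analysis of [1], the hyper-parameters are fixed and the posterior is updated after each decision. We do not analyze empirical Bayes updates, clipping or action centering. Availability and contexts must not depend on past outcomes or on $\theta$.

The logarithmic factors are not optimized, and the constants may grow quickly with $K$ and $\kappa$. The theorems determine rates and should not be read as numerical guarantees for a small study.

## 6 Conclusion

With user and time effects, one explicit quantity determines the unavoidable regret of a trial, and Thompson sampling attains it up to logarithmic factors. The reason is that a costly observation in a network can stand in for only logarithmically many nearly tied observations. Covariates and a third factor can break this property, and deliberate experiments can then do much better.

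## A Regret Bound

We prove Theorem 2 using four lemmas from Appendix B.

Let $a_t^*$ be the best action, which is almost surely unique. Under any policy the posterior before time $t$ is Gaussian with precision $V_t=\Lambda+\sum_{s<t}x_{s,A_s}^{\otimes2}$. Put
$$s_t(a,b)^2=\operatorname{var}_{V_t}(x_{t,a}-x_{t,b}),\qquad \bar Q_t=\Lambda+\sum_{s<t}\sum_ax_{s,a}^{\otimes 2},\qquad \bar\gamma=\sum_t\max_{a,b}\operatorname{var}_{\bar Q_t}(x_{t,a}-x_{t,b}).$$

Since $x_{t,a}^{\otimes2}\preceq\kappa^2\Lambda$, every $\delta_{t,a}$ and every $s_t(a,b)$ with $a\ne b$ lies in $[c\sigma/\sqrt T,\kappa\sigma]$. A *scale* $r$ is a power of two within a factor two of this interval. There are $O(L)$ scales. With $r_0=(\gamma_0\sigma/T)^{1/3}$ we have $Tr_0^2/\sigma=\Xi$ and $\sum_{r\ge r_0}\gamma_0/r\le2\Xi$. Fix $c_0=10^{-4}$.

An event is *negligible* if its probability is at most $CT^{-100}$. The gaps have bounded second moments, and the other quantities we estimate are at most $CT^{10}$. Negligible events therefore contribute $O(\sigma)$ to the final bounds. We omit these contributions because $\Gamma,\mathcal R^*\ge c\sigma$ by Lemma 1(b).

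### A.1 Upper bound

**Step 1: reduction to counting.** Let $A_t'$ be a second Thompson draw that is not played. Given the history, $a_t^*,A_t,A_t'$ are independent and identically distributed.

Take $\beta=C\sqrt L$. Outside a negligible event, all true and sampled contrasts are within $\beta$ posterior standard deviations of their posterior means. Hence
$$\Delta_{t,A_t}\le2\beta s_t(a_t^*,A_t),\qquad \Delta_{t,A'_t}\le2\beta s_t(a_t^*,A'_t). \tag{2}$$
Let $S_t=s_t(A_t,A_t')$. By exchangeability,
$$E\,s_t(a_t^*,A_t)\le3E\big[S_t\,\mathbf 1\{S_t\ge s_t(a_t^*,A_t)\vee s_t(a_t^*,A_t')\}\big].$$
Let $n_r$ count the times at which $r\le S_t<2r$ and both $A_t$ and $A_t'$ have gap at most $4\beta r$. Then
$$\mathcal R^{TS}\le12\beta\sum_r r\,En_r. \tag{3}$$
Every contrast between distinct actions has density at most $1/\sigma$. So $En_r\le CT\beta r/\sigma$, and
$$\sum_{r<r_0}rEn_r\le C\beta\,\Xi. \tag{4}$$

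**Step 2: auxiliary observations.** Let $M\ge4\beta$ be a parameter chosen at the end. No constant before that point depends on it. Fix a scale $r\ge r_0$ with $D:=Mr\le\sigma/\sqrt L$, and put
$$\omega_{t,a}=(2-\Delta_{t,a}/D)_+ .$$
For $a\ne a_t^*$, call $(t,a)$ *regular* if $D\omega_{t,a}\ge2\delta_{t,a}$, and *irregular* otherwise. Assign weights $m_{t,a}$ by adding the following contributions.

- If $\Delta_{t,A_t}>D$, put weight 1 on $a_t^*$.
- If $(t,a)$ is irregular, put weight $\omega_{t,a}$ on each of $a$ and $a_t^*$.

Let $m$ be the total weight, and define
$$F_t=\sum_{s<t}\sum_am_{s,a}x_{s,a}^{\otimes2},\qquad W_t=\sum_{s<t}\ \sum_{a:(s,a)\text{ regular}}\omega_{s,a}d_{s,a}^{\otimes2},$$
$$U_t=V_t+F_t+W_t,\qquad J=\sum_{(t,a)\text{ regular}}\omega_{t,a}\operatorname{var}_{U_t}(d_{t,a}).$$
The three matrices depend only on $\theta$ and the history before $t$.

Let $I_s=U_{s+1}-U_s$. We claim that $x_{s,a_s^*}^{\otimes2}\preceq2I_s$. This is clear if $A_s=a_s^*$ or $\Delta_{s,A_s}>D$. Otherwise $\omega_{s,A_s}\ge1$. Then either $(s,A_s)$ is irregular and $m_{s,a_s^*}\ge1$, or it is regular and we use $x_{s,a_s^*}=x_{s,A_s}-d_{s,A_s}$.

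For a regular pair $(s,a)$ we have $x_{s,a}=x_{s,a_s^*}+d_{s,a}$. It follows that $\omega_{s,a}x_{s,a}^{\otimes2}\preceq10I_s$ for every action $a$. Thus
$$U_t\succeq c\Big(\Lambda+\sum_{s<t}\sum_a\omega_{s,a}x_{s,a}^{\otimes2}\Big). \tag{5}$$

**Step 3: bounds on $J$ and $m$.** Let $(t,a)$ be regular. Passing from $\theta$ to $\theta^{t,a}$ changes every gap by at most $\Delta_{t,a}$. So every pair $(s,b)$ recorded in $Q_t(\theta^{t,a},\delta_{t,a})$ satisfies
$$\omega_{s,b}\ge\omega_{t,a}-\delta_{t,a}/D\ge\omega_{t,a}/2 .$$
By (5), $U_t\succeq c\,\omega_{t,a}Q_t(\theta^{t,a},\delta_{t,a})$. Therefore $\omega_{t,a}\operatorname{var}_{U_t}(d_{t,a})\le C\delta_{t,a}^2$. Regularity requires $0<g_{t,a}<2D$, so Lemma 1(a) gives
$$EJ\le CD\,\Gamma. \tag{6}$$

For the irregular pairs, condition on $\theta^{\perp a}$ and use
$$\int_0^{2D}(2-y/D)\,\mathbf 1\{2D-y<2\delta\}\,dy\le2\delta^2/D .$$
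Lemma 1(a) then gives
$$Em\le E\,\#\{t:\Delta_{t,A_t}>Mr\}+C\,\Gamma/D. \tag{7}$$

**Step 4: counting.** Write $d=x_{t,A_t}-x_{t,A_t'}$. Given $\theta$ and the history, $A_t$ and $A_t'$ have the same law. So any $B\succeq0$ determined by $\theta$ and the history satisfies
$$E\,d^\top Bd\le4E\,x_{t,A_t}^\top Bx_{t,A_t}. \tag{8}$$
Divide the times counted by $n_r$ into three classes.

(i) $\operatorname{var}_{V_t+F_t}(d)\le c_0r^2$. Apply Lemma 4 with $\mathcal B_t=\{A_t\}$, together with (8). The expected number of these times is at most $C(L\,Em+\gamma_0/r^2)$.

(ii) $\operatorname{var}_{V_t+F_t}(d)>c_0r^2$ and $\operatorname{var}_{U_t}(d)\le c_0r^2/2$. Here $B_t'=(V_t+F_t)^{-1}-U_t^{-1}$ satisfies $d^\top B_t'd\ge c_0r^2/2$. Lemma 3, applied to $V_t+F_t$ and $W_t$, gives $\sum_tx_{t,A_t}^\top B_t'x_{t,A_t}\le CJ$. By (8), the expected number of these times is at most $C\,EJ/r^2$.

(iii) $\operatorname{var}_{U_t}(d)>c_0r^2/2$. Both drawn actions have $\omega\ge1$, because $M\ge4\beta$. At most $m$ such times involve an irregular action. At each remaining time, the triangle inequality gives a regular drawn action $a$ with $\operatorname{var}_{U_t}(d_{t,a})\ge c_0r^2/8$. So there are at most $m+CJ/r^2$ of these times.

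Adding the three counts gives
$$En_r\le C\big(L\,Em+(EJ+\gamma_0)/r^2\big). \tag{9}$$

**Step 5: summation.** If $Mr>\sigma/\sqrt L$, instead take $F_t=0$ and $\omega\equiv1$, and call every pair with $a\neq a_t^*$ regular. The proofs of (5) and (9) still apply. Now $U_t\succeq c\bar Q_t$, so $J\le C\bar\gamma\le C\sigma\Gamma$ by Lemma 1(b). The scales $r\ge r_0$ of this kind contribute at most $C(M\sqrt L\,\Gamma+\Xi)$ to $\sum_rrEn_r$.

For the other scales use (4), (6), (7), (9) and $\sum_rr\mathbf 1\{\Delta>Mr\}\le2\Delta/M$. Substituting in (3),
$$\mathcal R^{TS}\le C\sqrt L\Big(\frac LM\,\mathcal R^{TS}+LM\,\Gamma+\sqrt L\,\Xi\Big).$$
Choose $M$ to be a large constant times $L^{3/2}$. The first term on the right is then at most $\mathcal R^{TS}/2$. This proves $\mathcal R^{TS}\le C(L^3\Gamma+L\Xi)$.

### A.2 Lower bound

Fix any policy, with regret $\mathcal R$. Put $\eta=\sqrt{c_0}/(4\sqrt L)$, and define the events
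$$\mathcal N_{t,a,r}=\{r<\delta_{t,a}\le2r,\ \ 0<g_{t,a}\le\eta r\}.$$
The scales $r<r_0$ contribute at most $C\Xi$ to $\Gamma$, since $p_{t,a}\le1/\sigma$. By Lemma 1(a),
$$\Gamma\le C\Xi+C\sqrt L\sum_{r\ge r_0}\sum_{t,a}r\,P(\mathcal N_{t,a,r}). \tag{10}$$

Fix $r$. Let $G_t=Q_t(\theta,r/2)$ and $\mathcal B_t=\{b:\Delta_{t,b}\le r/2\}$. Let $F_t$ be the sum of $x_{s,A_s}^{\otimes2}$ over $s<t$ with $\Delta_{s,A_s}>r/2$, and let $m_r$ be the total number of such times. Then $V_t\preceq G_t+F_t$.

On $\mathcal N_{t,a,r}$, gaps under $\theta$ and $\theta^{t,a}$ differ by at most $r/2$. Hence $G_t\preceq Q_t(\theta^{t,a},r)$. As $r<\delta_{t,a}$, this gives $\operatorname{var}_{G_t}(d_{t,a})>r^2$. Also $a,a_t^*\in\mathcal B_t$. There are two cases.

*Case 1: $\operatorname{var}_{G_t+F_t}(d_{t,a})\le c_0r^2$.* Apply Lemma 4 to $G_t$ and $F_t$, and use $d_{t,a}^\top B_td_{t,a}\le4\max_{b\in\mathcal B_t}x_{t,b}^\top B_tx_{t,b}$. At most $C(Lm_r+\gamma_0/r^2)$ pairs $(t,a)$ fall in this case. Since $\sum_rrEm_r\le4\mathcal R$, they contribute at most $C(L\mathcal R+\Xi)$ to the double sum in (10).

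*Case 2: $\operatorname{var}_{G_t+F_t}(d_{t,a})>c_0r^2$.* Now $s_t(a,a_t^*)>\sqrt{c_0}\,r$, so $\Delta_{t,a}\le s_t(a,a_t^*)/(4\sqrt L)$. For fixed $(t,a)$ the events $\mathcal N_{t,a,r}$ are disjoint. By Lemma 2, this case contributes at most $C\sqrt L\,\mathcal R$ to the double sum.

Hence $\Gamma\le C(L^{3/2}\mathcal R+L^{1/2}\Xi)$, which completes the proof of Theorem 2. $\square$

## B Supporting Lemmas

We use one standard Gaussian inequality. Let $P$ be Gaussian with precision $V$, and let $h^\top Vh\le\varrho^2$. The likelihood ratio of a shift shows that, for every set $\mathcal S$ and every $y\ge0$,
$$P(\mathcal S+h)\ge e^{-\varrho y-\varrho^2/2}\big(P(\mathcal S)-e^{-y^2/2}\big). \tag{11}$$

**Lemma 1.**

(a) Outside a negligible set of values of $\theta^{\perp a}$, the conditional density of $g_{t,a}$ lies between $cp_{t,a}$ and $Cp_{t,a}$ on $[0,2\kappa\sigma/\sqrt L]$.

(b) $\Gamma\ge c\bar\gamma/\sigma\ge c\sigma$ and $\mathcal R^*\ge c\sigma$.

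*Proof.* (a) The conditional law is normal with variance $\sigma_a^2\ge\sigma^2$ and mean $g_{t,a}+\xi_a$. Outside a negligible event this mean is at most $C\sigma\sqrt L$ in absolute value. The log density then varies by at most $C$ on the interval.

(b) Fix $t$ and $a\ne b$. For large $C_1$, the set $\mathcal S$ on which $|\xi_a|$ and all absolute contrasts at time $t$ are at most $C_1\sigma$ has probability at least $1/2$. By (11), $\mathcal S+2C_1\sigma h_b$ has probability at least $c$. The shift changes $\xi_a$ by at most $2C_1\kappa\sigma$. On the shifted set we therefore have $b_{t,a}=b$ and $p_{t,a}\ge c/\sigma$, and
$$\delta_{t,a}^2\ge\operatorname{var}_{\bar Q_t}(x_{t,a}-x_{t,b}).$$
This gives $\Gamma\ge c\bar\gamma/\sigma$.

At $t=1$, each contrast between distinct actions has standard deviation at least $\sigma$ and absolute mean at most $\kappa\sigma$. So $\bar\gamma\ge\sigma^2$, and every first action has expected gap at least $c\sigma$. $\square$

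**Lemma 2** (near ties are costly). For every policy, time $t$ and pair $a\ne b$,
$$E\Big[s_t(a,b)\,\mathbf 1\Big\{b=a_t^*,\ \Delta_{t,a}\le\frac{s_t(a,b)}{4\sqrt L}\Big\}\Big]\le C\sqrt L\,E\Delta_{t,A_t}+CT^{-100}.$$

*Proof.* Condition on the history and on $A_t$. Put $s=s_t(a,b)$, and let $\mathcal S$ be the set of parameters in the indicator. By the triangle inequality, some $a'\in\{a,b\}$ has $s_t(a',A_t)\ge s/2$. Let
$$h=\frac{V_t^{-1}(x_{t,a'}-x_{t,A_t})}{\sqrt L\,s_t(a',A_t)},\qquad\text{so that}\quad h^\top V_th=1/L.$$
On $\mathcal S$ we have $f_t(a')-f_t(A_t)\ge-s/(4\sqrt L)$. The shift by $h$ raises this contrast by at least $s/(2\sqrt L)$. Hence $\Delta_{t,A_t}\ge s/(4\sqrt L)$ on $\mathcal S+h$. Apply (11) to the posterior with $y=15\sqrt L$. $\square$

For $V\succ0$ and $W\succeq0$, let $\Psi(V,W)=\log\det(V+W)-\log\det V$. This is nonincreasing in $V$, and $0\le\Psi(V,W)\le\operatorname{tr}(V^{-1}W)$.

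**Lemma 3.** Suppose $V_1\succeq\Lambda$ and $V_{t+1}\succeq V_t+y_t^{\otimes2}$, where $\operatorname{var}_\Lambda(y_t)\le\kappa^2$. Suppose $0=W_0\preceq W_1\preceq\cdots$. Then
$$\sum_ty_t^\top\big[V_t^{-1}-(V_t+W_t)^{-1}\big]y_t\le(1+\kappa^2)\sum_t\Psi(V_t+W_{t-1},\,W_t-W_{t-1}).$$

*Proof.* The $t$-th summand on the right equals $\Psi(V_t,W_t)-\Psi(V_t,W_{t-1})$. By the determinant lemma and $\log x\ge1-1/x$,
$$\Psi(V_t,W_t)-\Psi(V_{t+1},W_t)\ge\log\frac{1+\operatorname{var}_{V_t}(y_t)}{1+\operatorname{var}_{V_t+W_t}(y_t)}\ge\frac{\operatorname{var}_{V_t}(y_t)-\operatorname{var}_{V_t+W_t}(y_t)}{1+\kappa^2}.$$
Sum over $t$ and use $\Psi\ge0$. $\square$

The next lemma is the only place where the network structure is used. It is deterministic.

**Lemma 4** (extra observations resolve few decisions). Let $r$ be a scale. Let $\mathcal B_t$ be nonempty sets of actions, and let $m_{t,a}\ge0$ be weights with sum $m$. Put
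$$V_t=\Lambda+\sum_{s<t}\sum_{a\in\mathcal B_s}x_{s,a}^{\otimes2},\qquad F_t=\sum_{s<t}\sum_am_{s,a}x_{s,a}^{\otimes2}.$$
There are matrices $B_t\succeq0$ and numbers $\chi_t\ge0$ with the properties below. The matrix $B_t$ depends only on the design, on $r$, and on the sets and weights before time $t$. The numbers $\chi_t$ depend only on the design.

(a) $\sum_t\chi_t\le2\gamma_0$ and $\sum_t\max_{a\in\mathcal B_t}x_{t,a}^\top B_tx_{t,a}\le C(Lmr^2+\gamma_0)$.

(b) If $d=x_{t,a}-x_{t,b}$ satisfies $\operatorname{var}_{V_t}(d)\ge r^2$ and $\operatorname{var}_{V_t+F_t}(d)\le c_0r^2$, then $d^\top B_td+\chi_t\ge r^2/2$.

*Proof.* Put $\rho=4c_0r^2$. The network blocks $V_t^g$ and $F_t^g$ are weighted graph Laplacians. The graph of $V_t^g$, including the ground, is connected. Let $c_{jl}$ be its edge weights, and let $\nu_t(j)$ be the weighted degree of $j$ in $F_t^g$.

For a function $\phi$ on all nodes, including the ground, define
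$$\mathcal E_t(\phi)=\sum_{\{j,l\}}c_{jl}(\phi(j)-\phi(l))^2,\qquad \mathcal E_t'(\phi)=\mathcal E_t(\phi)+\sum_j\nu_t(j)\phi(j)^2 .$$
For a nonempty set of nodes $H$ and a node $j\notin H$, define
$$\operatorname{Cap}_t(H)=\min_{\phi=1\text{ on }H}\mathcal E_t'(\phi),\qquad \frac1{R_t(j,H)}=\min_{\phi(j)=1,\ \phi=0\text{ on }H}\mathcal E_t(\phi).$$
Set $R_t(j,H)=0$ for $j\in H$. The capacity is nondecreasing in $t$ and $H$, and taking $\phi\equiv1$ shows that it is at most $2m$.

Under the Gaussian law with precision $V_t^g$, the variance of $\theta_j-\theta_{j'}$ is the effective resistance $R_t(j,\{j'\})$. If $0\in H$, the variance of $\theta_j$ given $\theta_H$ is $R_t(j,H)$.

*Step 1: a capacity inequality.* We show that, for $j\notin H$,
$$\operatorname{Cap}_t(H\cup\{j\})\ge\operatorname{Cap}_t(H)+\operatorname{Cap}_t(\{j\})-2/R_t(j,H). \tag{12}$$
Let $\phi$ and $\phi'$ minimize $\mathcal E_t'$ with boundary values $(1,0)$ and $(0,1)$ on $(j,H)$. Let $\psi$ minimize $\mathcal E_t$ with boundary values $(1,0)$.

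The function $\phi$ is nonnegative and subharmonic for $\mathcal E_t$ off the boundary. So $\phi\le\psi$ by the maximum principle. A minimizer is orthogonal to functions that vanish on the boundary, and hence
$$-\mathcal E_t'(\phi,\phi')=-\mathcal E_t'(\phi,\mathbf 1_H)=\sum_{l\in H,\,l'\notin H}c_{ll'}\phi(l')\le\sum_{l\in H,\,l'\notin H}c_{ll'}\psi(l')=\frac1{R_t(j,H)}.$$
Expanding $\operatorname{Cap}_t(H\cup\{j\})=\mathcal E_t'(\phi+\phi')$ proves (12).

*Step 2: a small set of nodes.* Call $j$ *heavy* at time $t$ if $\operatorname{Cap}_t(\{j\})\ge1/(4\rho)$. Start with $H=\{0\}$. At time $t$, as long as some heavy node has $R_t(j,H)>16\rho$, add the first such node to $H$. Call the result $H_t$.

By (12), each addition raises the capacity of $H$ by at least $1/(8\rho)$. So there are at most $16m\rho$ additions in all.

*Step 3: conditioning on $H_t$ replaces $F_t$.* Suppose $\operatorname{var}_{V_t^g+F_t^g}(e_j-e_{j'})\le\rho$. We claim that under precision $V_t^g$,
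$$\operatorname{Var}(\theta_j-\theta_{j'}\mid\theta_{H_t})\le64\rho. \tag{13}$$
This is clear if $R_t(j,\{j'\})\le2\rho$. Otherwise let $\phi$ attain $\operatorname{Cap}_t(\{j\})$ and let $\psi$ attain $1/R_t(j,\{j'\})$. Both take values in $[0,1]$.

The function $\min(\phi,\psi)$ equals 1 at $j$ and 0 at $j'$. Its energy in $V_t^g$ is at most $\mathcal E_t(\phi)+\mathcal E_t(\psi)$. Its energy in $F_t^g$ is at most $2\sum_l\nu_t(l)\phi(l)^2$. The Dirichlet principle gives
$$1/\rho\le2\operatorname{Cap}_t(\{j\})+1/(2\rho).$$
So $j$ is heavy, and by symmetry so is $j'$. Each has conditional variance at most $16\rho$, which proves (13).

Now let $d$ be as in (b). Conditioning on $\theta^z$ lowers variances, so $\operatorname{var}_{V_t^g+F_t^g}(d^g)\le\rho/4$. We claim that $d^g$ is a sum of two edge vectors, each with variance at most $\rho$ under $V_t^g+F_t^g$.

This is clear if $d^g$ is itself an edge vector. Otherwise it has two unit sources and two unit sinks, and its electrical flow has energy at most $\rho/4$. The flow is acyclic, so it splits into source-to-sink paths that follow its direction. The amounts sent from sources to sinks form a doubly stochastic $2\times2$ matrix. In one of the two matchings, both pairs therefore carry at least $1/2$. Rescaling either subflow gives a unit flow of energy at most $\rho$, and Thomson's principle proves the claim.

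By (13), the variance of $(d^g)^\top\theta^g$ given $\theta_{H_t}$ is at most $256\rho$ under precision $V_t^g$.

*Step 4: finite precision.* Let $\lambda_0=1+KT\kappa^2$, so that $V_t^g\preceq\lambda_0\Lambda^g$. Let $\lambda=\lambda_0+4\kappa^2/\rho$. Write a vector as $\phi=\phi_0+\phi_1$, where $\phi_0$ is its $\Lambda^g$-orthogonal projection onto the vectors that vanish on $H_t$. Define $W_t^g$ by
$$\phi^\top W_t^g\phi=\lambda\,\phi_1^\top\Lambda^g\phi_1 .$$
These matrices are nondecreasing. Each node added to $H$ contributes a rank-one increment with $\Psi(\Lambda^g,\cdot)=\log(1+\lambda)\le CL$.

From $(x+y)^2\ge x^2/2-y^2$ we get
$$\phi^\top(V_t^g+W_t^g)\phi\ge\tfrac12\phi_0^\top V_t^g\phi_0+(4\kappa^2/\rho)\,\phi_1^\top\Lambda^g\phi_1 .$$
Use $\operatorname{var}_V(d)=\sup_\phi(2d^\top\phi-\phi^\top V\phi)$, Step 3 and $\operatorname{var}_{\Lambda^g}(d^g)\le4\kappa^2$. They give
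$$\operatorname{var}_{V_t^g+W_t^g}(d^g)\le512\rho+\rho .$$

*Step 5: conclusion.* Set
$$W_t=W_t^g\oplus2Z,\qquad B_t=V_t^{-1}-(V_t+W_t)^{-1},\qquad \chi_t=\max_{a,b}\operatorname{var}_{\Lambda^z+Z}(z_{t,a}-z_{t,b}).$$
Then $\sum_t\chi_t\le2\operatorname{tr}[(\Lambda^z+Z)^{-1}Z]\le2\gamma_0$. The sum on the right of Lemma 3 is at most $2\gamma_0+16m\rho\log(1+\lambda)$. Taking $y_t$ to be the maximizing $x_{t,a}$ proves (a).

The inequality $(x+y)^2\ge x^2/2-y^2$ also gives
$$V_t+W_t\succeq\tfrac12(V_t^g+W_t^g)\oplus(\Lambda^z+Z).$$
Therefore $\operatorname{var}_{V_t+W_t}(d)\le1026\rho+\chi_t\le r^2/2+\chi_t$, which proves (b). $\square$

## C Non-stationary Rates

We prove Theorem 3. Both designs are networks and satisfy Assumption 1 with $\sigma=1$ and $\kappa=3$. By Theorem 1 it suffices to estimate $\Gamma$.

Write $\delta_{ik}$ for $\delta_t$ at decision $(i,k)$, and put $\zeta_i=u_i^1-u_i^0$. We use three elementary facts.

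- $\Gamma\le C\sum_{i,k}E\delta_{ik}^2$, since $p_{t,a}\le1$.
- If the tie-breaker variance at width $\delta$ is $s^2$, then $\min(\delta,s)\le\delta_{ik}\le\max(\delta,s)$.
- That variance is at most the prior mean squared error of any linear estimator, computed with the recorded decisions held fixed. Revealing some effects can only lower it.

### C.1 Waning effect

At a tie for $(i,k)$, the treatment effect at $(j,k')$ is $\zeta_j-\zeta_i+(k-k')/n$. Define $\delta_*$, $N_*$ and $h$ by
$$n\delta_*^3N_*=1,\qquad N_*=\min\{N,\ 1+n\delta_*/\ell\},\qquad h=n\delta_*.$$
Then $1/n\le\delta_*\le n^{-1/3}$, and $1/\delta_*$ has the order of the second minimum in the theorem.

*Upper bound.* At width $\delta$, both actions are recorded at the user's own last $\min(k-1,\lfloor n\delta\rfloor)$ decisions. So $\delta_{ik}^2\le C(n^{-2/3}+1/k)$, and $\Gamma\le CNn^{1/3}$.

For a second bound, note that outside a negligible event all $|\zeta_j-\zeta_i|$ are at most $z=C\sigma_u\sqrt L$. If action $a$ is recorded $N^a$ times in total, sample means give variance at most
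$$C\Big(\sigma_u^2+\frac1{1+N^0}+\frac1{1+N^1}\Big).$$
At width $z$, action 1 is recorded at all earlier decisions with $k'\le k$, and action 0 at all those with $k'\ge k$. Thus
$$1+N^1\ge ik,\qquad 1+N^0\ge c\,i\min\{n-k+1,\ (i-1)\ell\}.$$
For $i>N_*$ this gives
$$\delta_{ik}^2\le C\Big(L\sigma_u^2+\frac1{ik}+\frac1{i(n-k+1)}+\frac1{i(i-1)\ell}\Big).$$
The last term sums over these $i$ and all $k$ to at most $1/\delta_*$.

For $i\le N_*$, use width $z+\delta_*$. Action 0 is now recorded at all earlier decisions with $k'\ge k-h$. If $k\le h+1$, then $1+N^0\ge ik$. Otherwise the decisions with $(j-1)\ell\le h/2$ and $h/2<k-k'\le h$ give $N^0\ge chN_*=c/\delta_*^2$. In both cases
$$\delta_{ik}^2\le C\big(L\sigma_u^2+\delta_*^2+1/(ik)\big).$$
Summing gives $\Gamma\le C(LNn\sigma_u^2+L^2+1/\delta_*)$. Use this bound when $\sigma_u\le n^{-1/3}$, and the first bound otherwise.

*Lower bound.* Each $p_{t,1}$ is at least $c$ with probability at least $3/4$.

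Reveal every effect except $u_i^0$. At width $\delta$, user $i$ has at most $n\delta$ records of action 0. So $\delta_{ik}^2(n\delta_{ik}+\sigma_u^{-2})\ge1$, and
$$\Gamma\ge cN\min\{n\sigma_u^2,n^{1/3}\}.$$
If $\sigma_u\ge c_1\delta_*/\sqrt L$, this is already at least $c/(L\delta_*)$.

Otherwise, for small $c_1$, all $|\zeta_j-\zeta_i|\le\delta_*$ with probability at least $3/4$. Take $i\le N_*$ and width $\delta_*$. An earlier record of action 0 then requires $k-2h\le k'\le k+h-(j-1)\ell$. So $N^0\le12hN_*=12/\delta_*^2$. Revealing every effect except $w^0$ shows that $\delta_{ik}\ge\delta_*/4$. Hence $\Gamma\ge cN_*n\delta_*^2=c/\delta_*$. $\square$

### C.2 Drifting effect

Let $Y_k=v_k^1-v_k^0$. At a tie for $(i,k)$, the treatment effect at $(j,k')$ is $\zeta_j-\zeta_i+Y_{k'}-Y_k$.

*Upper bound.* Decisions with $k=1$ contribute $O(N)$. For $k\ge2$ we treat action 0; action 1 is symmetric. At width $\delta$, put
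$$\mathcal J=\{j\le i:\zeta_j\le\zeta_i\},\qquad \mathcal S=\{k'<k:Y_{k'}\le Y_k+\delta\}.$$
Action 0 is recorded on all of $\mathcal J\times\mathcal S$. The size $q=|\mathcal J|$ is uniform on $\{1,\dots,i\}$.

Outside a negligible event, $|Y_{k'}-Y_k|^2\le CL|k-k'|/n$ for all $k,k'$. So $\mathcal S$ contains the window $\mathcal W=\{k-h,\dots,k-1\}$ whenever $1\le h<k$ and $\delta^2\ge CLh/n$. Writing $\bar y$ for a sample mean, consider the estimator
$$\bar y(\{i\}\times\mathcal S)-\bar y(\mathcal J\times\mathcal S)+\bar y(\mathcal J\times\mathcal W)$$
of $w^0+u_i^0+v_k^0$. The other users' effects cancel, as do the time effects averaged over $\mathcal S$. Its mean squared error is therefore at most $C(1/|\mathcal S|+1/(qh)+h/n)$.

Take $h=\min(k-1,\lceil\sqrt{n/q}\rceil)$. Let $X_k=\#\{k'<k:Y_{k'}\le Y_k\}$. Then $|\mathcal S|\ge\max(1,X_k)$. Moreover $|\mathcal S|\ge c\min(k,\sqrt n)$ once $\delta^2\ge CL/\sqrt n$. So the contribution of action 0 to $\delta_{ik}^2$ is at most
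$$CL\Big(\min\Big\{\frac1{1+X_k},\frac1{\sqrt n}\Big\}+\frac1k+\frac1{\sqrt{nq}}\Big).$$

The Sparre Andersen arcsine law [23], applied to the reversed walk, states that $P(X_k=j)=\pi_j\pi_{k-1-j}$, where $\pi_j=\binom{2j}j4^{-j}\le(j+1)^{-1/2}$. The minimum above thus has expectation at most $C(n^{-1/4}k^{-1/2}+1/k)$. Also $Eq^{-1/2}\le2/\sqrt i$. Summing gives
$$\Gamma\le CL^2\big(Nn^{1/4}+\sqrt{Nn}\big).$$

*Lower bound.* Reveal every effect except $v^0$, and let $\Sigma_v$ be its covariance matrix. The determinant lemma gives $\bar\gamma\ge\log\det(I+N\Sigma_v)$. The eigenvalues of $\Sigma_v^{-1}$ are
$$4n\sin^2\frac{(2j-1)\pi}{4n+2}\le\frac{\pi^2j^2}n,\qquad j=1,\dots,n.$$
So $\bar\gamma\ge c\min(n,\sqrt{Nn})$. The users' first decisions give $\bar\gamma\ge N$. By Lemma 1(b), $\Gamma\ge c(N+\sqrt{Nn})$.

It remains to prove $\Gamma\ge cNn^{1/4}$ for large $n$. Let $k\ge n/2$, $x=n^{-1/4}$ and $j_0=\lceil\sqrt n\rceil$. Embed $S_j=Y_{k-j}-Y_k$, for $0\le j\le k$, in a Brownian motion.

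With probability at least $c$, we have $S_{j_0}\in[2x,3x]$. Given this, the reflection principle shows that with probability at least $cx$ the path stays above $x$ on $[j_0,k]$ and ends with $|S_k|\le C$. On this event, user $i$ has at most $j_0$ records of action 0 at width $x$. Revealing every effect except $u_i^0$ gives $\delta_{ik}\ge cx$.

Independently, $|w^0|,|\zeta_i|\le1$ with probability at least $c$. Since $S_k=-Y_k$, we then have $p_{t,1}\ge c$. Each of these decisions contributes at least $cx^3$ to $\Gamma$, for a total of $cNn^{1/4}$. $\square$

## D Covariates and Calendar Effects

We prove Theorem 4. In both designs action 0 has mean reward zero. The trial consists of $B$ blocks of $n$ decisions, and $x_{t,1}$ is constant within each block.

The treatment effect is $\mu_t+w$ plus at most three further terms, where $w\sim\mathbf N(0,1)$. All other parameters are independent $\mathbf N(0,1/(C_1L))$. We take $C_1$ so large that, outside a negligible event, they are all at most $1/30$ in absolute value.

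There are three kinds of blocks. *Free* blocks have $\mu_t=1$. One *probe* block has $\mu_t=-1$. The last block is a *ramp*, with $\mu_t=-1+k/n$ at its $k$-th decision. Each design has the following properties for some $q\le n^{1/3}$.

- **(P1)** There is a vector $h$ with $h^\top\Lambda h\le CLn^{2/3}$ such that $x_{t,1}^\top h$ equals 0 on free blocks, $q$ on the probe and 1 on the ramp.
- **(P2)** If action 1 is played throughout the free blocks and $m$ times in the probe, the posterior variance on the ramp is at most $\bar s^2=C(1/n+1/(q^2m))$.

**Design (a).** Take $q=n^{1/3}$ and $B=3$. The random parts of the free, probe and ramp effects are $w$, $w+\alpha$ and $w+\alpha/q$. The direction $(w,\alpha)=(0,q)$ gives (P1), and sample means give (P2).

**Design (b).** Take $q=\lfloor n^{2/9}\rfloor$. There are calendar effects $c_1,\dots,c_{q+1}$, user effects, and an effect $v$ that applies during a user's first period in the study. The random parts of the blocks are as follows.

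- User $i\in\{1,\dots,q\}$ enrolls in period $i$ and has free blocks $y_i=w+u_i+v+c_i$ and $y_i'=w+u_i+c_{i+1}$.
- One previously enrolled user has the free block $w+u_0+c_1$ and the probe $w+u_0+c_{q+1}$.
- Another has the free block $w+u_*+c_q$ and the ramp $w+u_*+c_{q+1}$.

Blocks occur in calendar order, and $B=2q+4$. For (P1), take the direction
$$w=0,\quad v=1,\quad c_j=j,\quad u_i=-(i+1)\ \ (0\le i\le q),\quad u_*=-q .$$
For (P2), use sample means in the identities
$$qv=(c_{q+1}-c_1)-\sum_{i=1}^q(y_i'-y_i),\qquad c_{q+1}-c_q=y_q'-y_q+v .$$

**Thompson sampling.** Consider the event $w\in[1/4,1/2]$. The probe effect is then at most $-0.4$, and the ramp crosses zero at some $k/n\in[0.4,0.85]$.

After $j$ treatments in a block, the posterior variance there is at most $1/j$. By (2), Thompson sampling treats at most $CL$ times in the probe. Before the crossing it treats at most $CLn^{2/3}$ times at gaps above $n^{-1/3}$, and there are at most $n^{2/3}+1$ decisions with smaller gaps.

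By (P1), $h^\top V_th\le CLn^{2/3}$ until the crossing. Cauchy–Schwarz then gives $s_t(1,0)\ge cn^{-1/3}/\sqrt L$ on this part of the ramp. The last $cn^{2/3}/L$ decisions before the crossing therefore satisfy the condition in Lemma 2. That lemma yields
$$\mathcal R^{TS}\ge cn^{1/3}/L^2 .$$

**A better policy.** Treat at the first $m=\lceil\sqrt n/q\rceil$ decisions of the probe. Elsewhere, treat exactly when the posterior mean effect plus $\beta s_t(1,0)$ is nonnegative. Outside a negligible event, this policy treats whenever the effect is positive, and each unforced error has gap at most $2\beta s_t(1,0)$.

The forced treatments cost at most $Cm$. In a block with constant effect $f$, the unforced errors cost at most $|f|\min\{n,1+CL/f^2\}$. This has expectation at most $CL^2$, because $f$ has bounded density and bounded second moment.

If $w\ge-1/2$, every free block has a positive effect. By (P2), the ramp then costs at most $CL(1+n\bar s^2)\le CLm$. If $w<-1/2$, all ramp effects are at most $-0.4$, and the ramp costs at most $CL^{3/2}$. Altogether,
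$$\mathcal R^*\le CL^2\big(B+\sqrt n/q\big).$$

In design (a), $T=3n$ and $B+\sqrt n/q\asymp T^{1/6}$. In design (b), $T\asymp n^{11/9}$, so $n^{1/3}\asymp T^{6/22}$ and $B+\sqrt n/q\asymp n^{5/18}\asymp T^{5/22}$. $\square$
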